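# Causal Influence Maximization without Exposure Coverage: Logs, Waves, and Welfare under Monotone Concave Responses

Claude

*Autonomous unpublished manuscript*

## Abstract

Seed selection for steady-state welfare depends on how people respond to high exposures, which logs of randomly seeded cascades seldom contain. We ask what can be guaranteed without assuming that the logs cover these exposures. The diffusion is a known independent cascade on an arbitrary directed graph with $n$ nodes. Welfare is a sum of separately observed, unknown, nondecreasing concave exposure responses. A planner holds logs of uniformly seeded cascades and spends $K$ seeds irreversibly in $r$ waves, reading outcomes between waves.

With $n^{\ell+O(1)}$ logs, an algorithm that is polynomial in the size of the logs attains, with high probability, an $\Omega((\ell/K)^{1/(r+1)})$ fraction of optimal welfare. This and our other guarantees hold up to an additive term proportional to the measurement error. For $n\ge(2K)^4$, the ratio is optimal within a factor $O(r)$, even with unlimited computation. With polynomially many logs, the best ratio for fitting responses and then selecting seeds is therefore $\Theta(K^{-1/2})$, and $\Theta(\log K)$ waves are necessary and sufficient for a constant ratio. If single-seed cascade sizes have bounded second moment and $K\le n/4$, then $O(\log K)$ waves attain $1-1/e-\epsilon$ for each fixed $\epsilon>0$.

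## 1 Introduction

The value of a network intervention depends on whom it reaches and on how they respond to repeated exposure. Cao et al. (2026) formalize this as causal influence maximization (CIM). They fit concave exposure responses to logged cascades, simulate a known diffusion model, and select seeds for the fitted welfare. Their end-to-end guarantee assumes weak propagation, an approximation guarantee for the optimizer, and *coverage*: the logs must identify each response at every exposure level that is evaluated.

Coverage is hardest to obtain where targeting matters most. Suppose a health agency recruits a few ambassadors in a large population. In randomly seeded trials, almost nobody hears from several ambassadors. The best campaign may nevertheless concentrate them on one community that benefits from repetition. The trials cannot distinguish this community from others that lose interest after the second message.

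The agency does have another source of information. It can recruit in waves and observe outcomes between them. This is a restrictive form of experimentation, because activation cannot be undone and every exploratory seed comes out of the final budget.

We determine how logs and waves trade off against welfare. Throughout, the diffusion model is known and the logs use uniformly random seed sets. Responses are nondecreasing, concave, and separately observed, and they may differ across all individuals. There are three results.

1. On every directed network, $n^{\ell+O(1)}$ logs and $r$ waves give ratio $\Omega((\ell/K)^{1/(r+1)})$ with high probability, up to measurement error (Theorem 4.1). The hidden constant is absolute. No coverage, weak propagation, or optimization oracle is assumed.
2. For $n\ge(2K)^4$, no method improves this ratio by more than a factor $O(r)$, even without noise or propagation. With polynomially many logs, a constant ratio requires $\Omega(\log K)$ waves (Theorem 4.2).
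3. If $K\le n/4$ and single-seed cascade sizes have bounded second moment, polynomially many logs and $O(\log K)$ waves give $1-1/e-\epsilon$, up to measurement error (Theorem 4.4). Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, an efficient planner who knew every response could not guarantee a constant above $1-1/e$.

## 2 Related Work

**Influence maximization.** For a known monotone submodular objective, greedy selection attains $1-1/e$ (Nemhauser et al., 1978; Kempe et al., 2003), and improving this is NP-hard (Feige, 1998). Barman et al. (2021) treat known concave functions of coverage counts. Golovin and Krause (2011) adapt to observed cascades when the objective is known. Balkanski and Singer (2018) count rounds of value queries. Their queries are free and numerous, whereas each of our waves evaluates one set, which must remain in the solution.

**Optimization from samples.** Coverage functions admit no constant approximation from polynomially many sampled values (Balkanski et al., 2017). Under conditions on the sampling law, constant ratios become possible when samples reveal the covered elements (Chen et al., 2020) or the timed cascade (Zhang et al., 2021). These are the closest positive results. There the network is unknown and the value of reaching a node is known, which is the reverse of our setting. We borrow from them the device of including random seeds in the solution.

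**Causal objectives for network interventions.** Our objective and logging design come from Cao et al. (2026). Viviano (2025) studies policy targeting under interference, and Wang et al. (2026) study regret over repeated rounds. Cortez et al. (2022) use staggered rollouts to estimate a total effect. Our lower envelope is a form of the concave-monotone response bound of Manski (1997).

With disjoint source sets, no propagation, and one seed per wave, our problem is a bandit with decaying rewards (Heidari et al., 2016). Geometric schedules are also familiar from batched bandits (Perchet et al., 2016). In a network, exposures overlap and jump at random, so the planner cannot place each individual on such a schedule.

## 3 Problem Formulation

### 3.1 Diffusion

**Assumption 3.1 (Known independent cascade).** A directed graph on $V$, with $|V|=n$, and its edge probabilities $p_{uv}\in[0,1]$ are known. Each edge is live independently with its probability.

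Write $\omega$ for the live-edge graph and $A(S)$ for the set reachable from $S$ in $\omega$. Thus $A(S)=\bigcup_{s\in S}A(s)$ is the steady-state active set.

### 3.2 Steady-state welfare

Welfare has $m$ components. Component $i$ has a known source set $N_i\subseteq V$ and exposure *level* $x_i(S)=|A(S)\cap N_i|$.

**Assumption 3.2 (Monotone concave responses).** Component $i$ has outcome $f_i(x_i(S))$, where $f_i:\{0,\dots,n\}\to[0,1]$ is unknown, nondecreasing, and concave, with $f_i(0)=0$.

We interpolate $f_i$ linearly and hold it constant beyond $n$. For a budget $K\le n$, define
$$
W(X)=\sum_{i=1}^m f_i(|X\cap N_i|),\qquad F(S)=\mathbb E\,W(A(S)),\qquad \mathrm{OPT}=\max_{|S|\le K}F(S).
$$
This is the model of Cao et al. without its adverse term and with one stratum per individual. An own-activation effect $\alpha_i\ge0$ is a further component with source set $\{i\}$. It must be known or recorded separately.

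### 3.3 Logs and waves

**Assumption 3.3 (Uniform logs).** There are $N$ independent replications. Each uses a uniform $K$-subset $Z$ and a fresh live-edge graph. It records $Z$, $A(Z)$, and $f_i(x_i(Z))+\xi_i$ for every $i$. Given the seed and active sets, each $\xi_i$ is centered and $\sigma$-sub-Gaussian. Noise may be dependent within a replication.

An *$r$-wave plan* is a deterministic rule that chooses
$$
\varnothing=S_0\subseteq S_1\subseteq\dots\subseteq S_r,\qquad |S_r|\le K.
$$
All waves run on the same $\omega$, so the network is never reset.

**Assumption 3.4 (Readings).** After wave $j<r$, the plan sees $A(S_j)$ and each $f_i(x_i(S_j))$ with error at most $\eta$. Errors may depend on the history so far and on independent randomness.

Repeated noisy measurement of a stabilized state provides such readings with high probability and needs no new cascade.

The value of a plan is $\mathrm{Val}=\mathbb E\,W(A(S_r))$, averaged over $\omega$ and the readings. A *learner* maps the logs and its own random bits to a plan, so $\mathrm{Val}$ is a random variable. For $r=1$, the plan is a seed set $\widehat S$, its value is $F(\widehat S)$, and $\eta$ is a free accuracy parameter. Every two-stage method has this form.

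**Example: the value of a second wave.** There is no propagation, and each of $\sqrt K$ users follows a separate group of $K$ accounts. One unknown user has response $x/K$. The others have response $\min(x,2)/K$. In a large enough population the logs never show three exposures, and one wave earns $O(K^{-1/2})$ on average. A two-wave plan first gives every user three exposures. It then spends the remaining seeds on the user who kept responding and earns $1-O(K^{-1/2})$.

## 4 Framework and theoretical analysis

We first describe the algorithm, then give the trade-off between logs and waves, and finally treat logarithmically many waves. Proofs are in Appendix B.

### 4.1 Estimation and seed selection

Fix $\eta,\delta\in(0,1)$ and put
$$
N_0=\left\lceil1+2\sigma^2\eta^{-2}\ln(6mn/\delta)\right\rceil.
$$
A level of component $i$ is *measured* if it is zero, occurs in at least $N_0$ logs, or was read after an earlier wave. Its estimate is, respectively, zero, the log average, or the reading, clipped to $[0,1]$.

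Before wave $j$, let $L_{ij}$ be the least nondecreasing concave function such that $L_{ij}(0)=0$ and $L_{ij}(b)\ge\widehat y-\eta$ for every available estimate $\widehat y$ at a level $b$. For a parameter $\theta\in(0,1)$, set
$$
M_{ij}=L_{ij}+\psi,\qquad \psi(x)=\frac{4\eta}{1-\theta}\ln(1+x).
$$
The term $\psi$ prevents noise from hiding a positive slope.

The envelope $L_{ij}$ is flat beyond the largest measured level, so it gives no incentive to explore. We stretch it horizontally, using one of two scores with parameters $p$ and $\gamma\ge1$:
$$
\phi_{ij}(x)=\sum_{k=0}^{p}2^{k-p}M_{ij}(x/4^k), \tag{1}
$$
$$
\phi_{ij}(x)=\gamma\,M_{ij}(x/\gamma). \tag{2}
$$
Both are nondecreasing and concave. Hence $\Phi_j(S)=\sum_i\phi_{ij}(x_i(S))$ is monotone and submodular for each $\omega$.

**Algorithm 1.** Draw $h$ independent uniform nodes, call their set $H$, and assign them to the first wave. We take $h=0$ except in Theorem 4.4(b). For $j=1,\dots,r$:

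1. Update the envelopes and scores.
2. Add $w=\lfloor(K-h)/r\rfloor$ seeds greedily for the conditional expectation of $\Phi_j$ given the history. Estimate gains by simulation.
3. Deploy the new seeds and let the cascade stabilize. If $j<r$, read the outcomes.

### 4.2 The trade-off between logs and waves

For integers $1\le\ell,r\le K$, write
$$
\tau=(K/\ell)^{1/(r+1)}.
$$

**Theorem 4.1 (Guarantee without coverage).** Suppose Assumptions 3.1–3.4 hold and $N\ge3n^{\ell+2}N_0/(\eta\delta)$. Run Algorithm 1 with score (1), $\theta=1/2$, and
$$
p=2+\left\lceil\frac{\log_4\lceil K/\ell\rceil}{r+1}\right\rceil .
$$
It takes time polynomial in $N$ and $m$, and with probability at least $1-\delta$,
$$
\mathrm{Val}\ge\frac{\mathrm{OPT}}{2300\,\tau}-9m\eta\ln(n+1).
$$

The proof compares the plan with a superset of the optimal seeds. For almost every component, the logs measure one level within a factor $\lceil K/\ell\rceil$ of the level this superset produces. If the component's exposure grows quickly across waves, the plan closes most of that gap. If it grows slowly, the stretched envelope retains the true slope, and greedy selection collects comparable value.

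**Theorem 4.2 (Lower bound).** There is an absolute constant $C$ with the following property. Let $K\ge2$, $n\ge(2K)^4$, and $N\le n^\ell$. For every $r$-wave learner, there is a noiseless instance without propagation, with $\mathrm{OPT}\ge1$, on which
$$
\mathrm{Val}\le\frac{C\min\{r,\,1+\ln\tau\}}{\tau}\,\mathrm{OPT}
$$
with probability greater than $1/2$. There is also such an instance on which
$$
\mathbb E\,\mathrm{Val}\le C(1+\ln\mu)\,\mu^{-1/2}\,\mathrm{OPT},\qquad \mu=(K/\ell)^{1/r}.
$$

For $n\ge(2K)^4$, a sufficiently large polynomial number of logs, and sufficiently accurate readings, the two theorems give the following optimal high-probability ratios.

| Waves | Optimal ratio |
|---|---|
| $1$ (fit, then select) | $\Theta(K^{-1/2})$ |
| fixed $r$ | $\Theta(K^{-1/(r+1)})$ |
| $o(\log K)$ | $o(1)$ |
| $\Omega(\log K)$ | $\Theta(1)$ |

To reach a constant ratio in one wave, $n^{\Omega(K)}$ logs are necessary. Up to a constant in the exponent, this is the cost of trying every seed set.

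The restriction on responses cannot simply be dropped.

**Proposition 4.3 (Unknown adverse effects).** Allow each $f_i$ to be a difference of two nondecreasing concave functions. Let $K\ge4$, $n\ge(2K)^4$, and $N\le n^{\lfloor K/4\rfloor}$. For every learner, with any number of waves, there is a noiseless instance with $\mathrm{OPT}=1/2$ on which $\mathrm{Val}=0$ with probability at least $7/8$.

### 4.3 Logarithmically many waves

**Theorem 4.4 (Ratios with logarithmically many waves).** Fix $\epsilon\in(0,1/10)$ and $\chi\ge1$. Under Assumptions 3.1–3.4, there is a learner with $O(\epsilon^{-2}\ln 2K)$ waves such that, with probability at least $1-\delta$,
$$
\mathrm{Val}\ge\rho\,\mathrm{OPT}-O\!\left(m\eta\,\epsilon^{-1}\ln(n+1)\right),
$$
where

- **(a)** $\rho=\tfrac12(1-e^{-1/2})-\epsilon$ on every network;
- **(b)** $\rho=1-1/e-\epsilon$ if $K\le n/4$ and $\max_s\mathbb E|A(s)|^2\le\chi$.

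The number of logs and the running time are polynomial in $n,m,1+\sigma,1/\eta,1/\delta$, with degree depending on $\epsilon$ and $\chi$.

The moment condition holds with $\chi=(1-\lambda)^{-3}$ whenever $\max_u\sum_vp_{uv}\le\lambda<1$. Indeed, if $s$ reaches $v$ and $v'$, then there are edge-disjoint live paths $s\to u$, $u\to v$, and $u\to v'$ for some $u$. The probabilities of all paths from any one node sum to at most $1/(1-\lambda)$. This is the tree-graph argument of Aizenman and Newman (1984).

Part (b) contains maximum coverage, by taking no propagation and $f_i(x)=\min(x,1)$. Its ratio is therefore optimal unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Feige, 1998). The instances of Theorem 4.2 have $\chi=1$, so its number of waves also has the optimal order in $K$.

## 5 Conclusion

For a known diffusion and heterogeneous monotone concave responses, polynomially many uniformly seeded logs support only a $\Theta(K^{-1/2})$ worst-case welfare guarantee. Spending the same budget in $r$ waves improves the exponent to $1/(r+1)$. Under the moment and budget conditions of Theorem 4.4(b), logarithmically many accurately measured waves recover, within any fixed $\epsilon$, the best polynomial-time guarantee available with known responses.

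## Appendix A: Limitations

The diffusion model and source sets are assumed correct, and components must be observed separately. The guarantees are informative only when the additive measurement term is small relative to the main term. Constants and polynomial degrees are not optimized.

When both $r$ and $\tau$ grow, Theorems 4.1 and 4.2 differ by a factor $\min\{r,1+\ln\tau\}=O(\sqrt{\log K})$. A learner could instead be judged by $\mathbb E\,\mathrm{Val}$, which rewards rare large successes. For that criterion, our bounds place the optimal exponent between $1/(2r)$ and $1/(r+1)$ and determine it only for $r=1$. The lower bound uses heterogeneous responses and does not apply to a fixed number of known strata.

## Appendix B: Proofs

Primes on functions denote right derivatives. Let $S^\star$ be an optimal set of size exactly $K$, and put $g_i=f_i+\psi$.

### B.1 Preliminaries: estimates, envelopes, and greedy progress

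**Log estimates.** By the sub-Gaussian tail bound and a union bound over at most $mn$ levels, all log estimates are within $\eta$ of the truth with probability at least $1-\delta/3$.

Among $N+1$ replications, at most $nN_0$ give component $i$ a nonzero level that occurs at most $N_0$ times. By exchangeability, a fresh replication satisfies
$$
\mathbb P\bigl(x_i(Z)\text{ is not measured by the logs}\bigr)\le nN_0/N. \tag{3}
$$

**Simulation.** The history before wave $j$ depends on $\omega$ only through edges whose tails lie in $A(S_{j-1})$. The other edges retain their independent laws. Conditional gains can therefore be simulated on the graph with $A(S_{j-1})$ deleted.

The *shortfall* of a greedy step is the largest conditional expected gain minus that of the selected node. Scores are polynomially bounded. By Hoeffding's inequality, polynomially many fresh simulations make each expected shortfall at most $\eta\delta/(3K)$. By Markov's inequality, with probability at least $1-\delta/3$ over the logs and random bits, the resulting plan has expected total shortfall at most $\eta$.

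When analyzing a plan, we fix logs and bits for which the log estimates are accurate and this shortfall bound holds.

**Lemma B.1.** We have $M_{ij}\le M_{i,j+1}\le g_i$. If $b\ge1$ is measured before wave $j$, then
$$
M_{ij}(b)\ge f_i(b),\qquad M_{ij}'(u)\ge f_i'(b)\quad\text{for }0\le u\le\theta b.
$$

*Proof.* Drop the indices. The function $f$ satisfies the constraints defining $L$, and constraints only accumulate. This gives the first claim. Next, $L(b)\ge f(b)-2\eta$ and $\psi(b)\ge4\eta\ln2\ge2\eta$, so $M(b)\ge f(b)$. Finally, concavity and $L\le f$ give
$$
L'(\theta b)\ge\frac{L(b)-L(\theta b)}{(1-\theta)b}\ge f'(b)-\frac{2\eta}{(1-\theta)b}.
$$
Since $1+\theta b\le2b$, we have $\psi'(\theta b)\ge2\eta/((1-\theta)b)$. Add the two bounds and use concavity of $M$. ∎

It follows that score (1) is at most $2g_i$, and that score (2) lies between $M_{ij}$ and $\gamma g_i$. Define $P_0=0$, $P_j=\mathbb E\,\Phi_j(S_j)$, and
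$$
G_{ij}(T)=\sum_{s\in T}\bigl[\phi_{ij}(x_i(S_j\cup\{s\}))-\phi_{ij}(x_i(S_j))\bigr]\ge0.
$$
Also define
$$
\Gamma=\mathbb E\sum_i g_i(x_i(S_r))\le\mathrm{Val}+m\psi(n). \tag{4}
$$

**Lemma B.2.** There are $e_j\ge0$ with $\sum_je_j\le\eta$ such that, for every set $T$ independent of the run with $|T|\le\kappa K$,
$$
P_j-P_{j-1}\ge\frac{w}{\kappa K}\,\mathbb E\sum_iG_{ij}(T)-e_j.
$$

*Proof.* Condition on $T$ and on the history before wave $j$. The history determines $S_j$. By submodularity, the best conditional gain at each of the $w$ steps is at least the conditional gain of any $s\in T$ at $S_j$. Average over $s\in T$, sum over the steps, and take expectations. Let $e_j$ be the wave's expected shortfall. It remains to note that $\Phi_1(H)\ge0$ and, by Lemma B.1, $\Phi_j(S_{j-1})\ge\Phi_{j-1}(S_{j-1})$ for $j\ge2$. ∎

### B.2 What the logs measure

**Lemma B.3.** Let $B=\lceil K/\ell\rceil$ and $N\ge3n^{\ell+2}N_0/(\eta\delta)$. There is a random set $T\supseteq S^\star$, independent of the run, with $|T|\le2K$, and there are random levels $a_i$ such that
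$$
x_i(\{s\})\le a_i\le x_i(T)\le Ba_i\qquad(s\in T).
$$
With probability at least $1-\delta/3$ over the logs, the expected number of $i$ for which the logs do not measure $a_i$ is at most $m\eta$.

*Proof.* Cover $S^\star$ by $\ell$-subsets $T_1,\dots,T_B$ of itself, and draw a uniform ordering of $V$. Let $Z_k$ consist of $T_k$ and the first $K-\ell$ nodes outside $T_k$. All added nodes lie among the first $K$ in the ordering, so $T=\bigcup_kZ_k$ has at most $2K$ elements. Set $a_i=\max_kx_i(Z_k)$. The displayed inequalities follow from monotonicity and subadditivity of $x_i$.

The set $Z_k$ is a uniform $K$-set conditioned on containing $T_k$, an event of probability at least $n^{-\ell}$. By (3),
$$
\mathbb P(a_i\text{ is not measured by the logs})\le Bn^{\ell}\cdot nN_0/N\le\eta\delta/3.
$$
Sum over $i$ and apply Markov's inequality. ∎

### B.3 Proof of Theorem 4.1

Take $T$ and $a_i$ from Lemma B.3, and put $\bar G_i=r^{-1}\sum_jG_{ij}(T)$. The main step holds for every realization.

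**Lemma B.4.** If the logs measure $a_i$, then
$$
4^{-p}f_i(x_i(T))\le g_i(x_i(S_r))+3\bar G_i.
$$

*Proof.* Drop $i$, and write $x_j=x(S_j)$ and $y=x(T)$. If $x_r\ge4^{-p}y$, concavity gives $f(x_r)\ge4^{-p}f(y)$ and we are done. So assume $x_r<4^{-p}y$, which implies $a\ge1$.

Put $b_j=\max(a,x_j)$. Then $b_{j-1}$ is measured before wave $j$. For a fixed $j$, the jumps $J_s=x(S_j\cup\{s\})-x_j$ satisfy
$$
0\le J_s\le a,\qquad \sum_{s\in T}J_s\ge y-x_j\ge3y/4.
$$
By concavity,
$$
f(y)\le f(b_r)+yf'(b_r)\le f(x_r)+f(a)+yf'(b_r). \tag{5}
$$
We bound the last two terms.

*The term $f(a)$.* Concavity of $\phi_j$, the $k=0$ summand of (1), and Lemma B.1 give
$$
G_j\ge\phi_j(y)-\phi_j(x_j)\ge2^{-p}f(a)-2g(x_r). \tag{6}
$$

*The slope term.* Let $k_j=1+\lceil\log_4(b_j/b_{j-1})\rceil$. Then
$$
x_j+J_s\le2b_j\le4^{k_j}b_{j-1}/2.
$$
Suppose $k_j\le p$. By Lemma B.1, the $k_j$-th summand of (1) has slope at least
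$$
2^{-p-k_j}f'(b_{j-1})\ge2^{-p-k_j}f'(b_r)
$$
on $[0,x_j+J_s]$. Summing over $s$ yields
$$
G_j\ge\tfrac34\,4^{-p}\,y f'(b_r)\left(2^{p-k_j}-\tfrac12\right).
$$
This also holds when $k_j>p$, because the right side is then nonpositive.

Since $b_0=a$ and $x_r<4^{-p}Ba$, the choice of $p$ gives
$$
\sum_jk_j\le2r+\max\{0,\log_4B-p\}\le rp.
$$
By Jensen's inequality, the average of $2^{p-k_j}$ is at least one. Hence
$$
\bar G\ge\tfrac38\,4^{-p}\,yf'(b_r). \tag{7}
$$

Average (6) over $j$, and substitute it and (7) into (5). As $p\ge2$,
$$
4^{-p}f(y)\le\tfrac1{16}g(x_r)+\tfrac14\bigl(\bar G+2g(x_r)\bigr)+\tfrac83\bar G\le g(x_r)+3\bar G.\qquad∎
$$

Now sum Lemma B.2 over the waves, with $\kappa=2$ and $w\ge K/(2r)$:
$$
2\Gamma\ge P_r\ge\tfrac14\,\mathbb E\sum_i\bar G_i-\eta.
$$
Since $T\supseteq S^\star$ and $f_i\le1$, Lemmas B.3 and B.4 imply
$$
4^{-p}(\mathrm{OPT}-m\eta)\le\Gamma+3(8\Gamma+4\eta)=25\Gamma+12\eta.
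$$
Finally, $4^p\le64B^{1/(r+1)}\le64\sqrt2\,\tau$ and $\psi(n)=8\eta\ln(n+1)$. Inequality (4) gives the stated bound. The three failure probabilities sum to $\delta$. ∎

### B.4 Proof of Theorem 4.2

Put $t_0=2\ell$, $\Lambda=K/t_0$, and $\beta=\Lambda^{1/(r+1)}\in[\tau/\sqrt2,\tau]$. Without propagation, $\mathrm{Val}\le\mathrm{OPT}$. For the first claim we may therefore assume $\beta\ge2$.

**Instances.** Take $m\le16K$ disjoint source sets of size $K$, and let $f_i(x)=\min(x,t_i)/K$. Draw the thresholds $t_i\in[t_0,K]$ independently with tail $\pi(x)=\mathbb P(t\ge x)$. Then replace the threshold of a uniformly random component $i^*$ by $K$. We choose $m$ and $\pi$ below.

We have $\mathrm{OPT}\ge1$. If $x_j^*$ is the level of $i^*$ after wave $j$, then
$$
\mathrm{Val}\le\frac1K\Bigl(x_r^*+\sum_{i\ne i^*}t_i\Bigr). \tag{8}
$$

**The logs are uninformative.** Since $K^2\le\sqrt n/4$, the probability that any logged level exceeds $t_0$ is at most
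$$
n^\ell\cdot16K\cdot(K^2/n)^{2\ell+1}\le1/(16K). \tag{9}
$$
Outside this event, the logs equal those generated by the responses $x/K$. Give the learner those logs instead, and condition on them and on its random bits. Its plan is now fixed and independent of the instance.

**An exploration inequality.** We claim that
$$
\mathbb E\,\Xi\le\frac Km,\qquad\text{where}\quad \Xi=\sum_{j=1}^r\pi(x_{j-1}^*)\,(x_j^*-x_{j-1}^*). \tag{10}
$$
Let $z_{ij}$ be the level of $i$ after wave $j$ when no threshold is replaced. Let $u_{ij}$ be that level when $t_i$ is replaced by $K$. The sequence $(u_{ij})_j$ is independent of $t_i$.

If $t_i\ge u_{i,j-1}$, induction on the waves shows that the two runs have the same readings through wave $j-1$. They then make the same choice in wave $j$. Therefore
$$
\mathbb E\bigl[\pi(u_{i,j-1})(u_{ij}-u_{i,j-1})\bigr]
=\mathbb E\bigl[\mathbf 1\{t_i\ge u_{i,j-1}\}(u_{ij}-u_{i,j-1})\bigr]
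\le\mathbb E[z_{ij}-z_{i,j-1}].
$$
The right sides sum over $i$ and $j$ to at most $K$. Averaging over $i^*$ proves (10).

**First threshold law.** Let $t=t_0\beta^I$, where $I\in\{0,\dots,r-1\}$ and $\mathbb P(I\ge k)=\beta^{-k}$ for $k<r$. Take $m=\lceil16\Lambda/\beta\rceil$. Then $\mathbb Et\le rt_0$, so $m\,\mathbb Et\le17rK/\beta$.

Suppose $x_r^*>K/\beta=t_0\beta^r$, and take the first $j$ with $x_j^*>t_0\beta^j$. Its summand in $\Xi$ is at least $t_0(\beta-1)\ge t_0\beta/2$. By (10) and Markov's inequality, $\mathbb P(x_r^*>K/\beta)\le1/8$.

**Second threshold law.** Let $\pi(x)=\min(1,t_0/x)$ for $x\le K$, so that $\mathbb Et=t_0(1+\ln\Lambda)$. With $b_j=\max(t_0,x_j^*)$, the arithmetic-geometric mean inequality gives
$$
\Xi\ge t_0\sum_j\left(\frac{b_j}{b_{j-1}}-1\right)\ge rt_0\left((b_r/t_0)^{1/r}-1\right). \tag{11}
$$
Take $m=\lceil16\Lambda/(r\beta)\rceil$. If $x_r^*>K/\beta$, then $\Xi\ge rt_0\beta/2$, so this event again has probability at most $1/8$. Since $\Lambda/(r\beta)=\beta^r/r\ge1$, we have $m\,\mathbb Et\le17K(1+2\ln\beta)/\beta$.

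**Conclusion.** Under either law, $\sum_{i\ne i^*}t_i\le8m\,\mathbb Et$ with probability at least $7/8$. Use the better law. By (8) and (9), with probability at least $11/16$,
$$
\mathrm{Val}\le\frac{1+136\min\{r,1+2\ln\beta\}}{\beta}.
$$
Averaging over instances yields a fixed instance with this property.

**The bound in expectation.** Put $\mu_0=\Lambda^{1/r}\in[\mu/2,\mu]$. We may assume $\mu_0\ge4$. Use the second law with $m=\lceil\Lambda/(r\sqrt{\mu_0})\rceil\le2\Lambda/(r\sqrt{\mu_0})$.

By (10) and (11), the variable $v=(b_r/t_0)^{1/r}-1\in[0,\mu_0-1]$ has mean at most $\sqrt{\mu_0}$. Convexity gives
$$
\frac{x_r^*}{K}\le\frac{(1+v)^r}{\Lambda}\le\frac1\Lambda+\frac{v}{\mu_0-1}.
$$
Also, $m\,\mathbb Et/K\le2(1+\ln\mu_0)/\sqrt{\mu_0}$. By (8) and (9), $\mathbb E[\mathrm{Val}/\mathrm{OPT}]=O((1+\ln\mu)/\sqrt\mu)$. Averaging again yields a fixed instance. ∎

### B.5 Proof of Proposition 4.3

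Take 16 disjoint source sets of size $K$ and no propagation. All responses are zero, except that a uniformly random component has response
$$
\bigl(\min(x,K)-\min(x,K/2)\bigr)/K.
$$
By (9) with $\ell=\lfloor K/4\rfloor$, all logged outcomes are zero except with probability at most $1/64$. Readings remain zero until the special source set holds more than $K/2$ seeds. Along the run in which all readings are zero, at most one source set ever holds that many. The probability of positive value is thus at most $1/64+1/16<1/8$. Average over the special component. ∎

### B.6 Proof of Theorem 4.4

We prove the ratios with $O(\epsilon)$ in place of $\epsilon$ and then rescale. Assume $1/\epsilon$ is an integer that is at least 100. Use score (2) with
$$
\theta=\frac1{1+\epsilon},\qquad r=\left\lceil\epsilon^{-1}\bigl(2+\log_{1+\epsilon}(2K)\bigr)\right\rceil.
$$

If $\binom nK$ is polynomially bounded, polynomially many logs estimate $F(S)$ within $\eta$ for every $K$-set, by direct averaging. One wave then achieves $\mathrm{OPT}-2\eta$. We may therefore assume that $K$ exceeds any given constant depending on $\epsilon$ and $\chi$. In particular, $r\le\epsilon K$.

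Let $T$ be a comparison set as in Lemma B.2, and let $T'\subseteq T$ be a subset that may depend on $\omega$. Call wave $j$ *good for $i$* if
$$
f_i(x_i(T'))\le\phi_{ij}(x_i(S_j))+G_{ij}(T).
$$
For fixed $i$ and $j$, write $x_j=x_i(S_j)$ and $y=x_i(T')$. Let $u$ be the largest of $x_j$ and the levels $x_i(S_j\cup\{s\})$ with $s\in T'$.

**Lemma B.5.** Suppose $\gamma\theta\ge1$. Wave $j$ is good for $i$ if either

1. $x_{j-1}\ge y$; or
2. some level $b\le x_i(S_j\cup T')$ is measured before wave $j$ and satisfies $u\le\gamma\theta b$.

*Proof.* In the first case, $\phi_j(x_j)\ge M_j(x_{j-1})\ge f(x_{j-1})\ge f(y)$.

In the second case, $b=0$ forces $y=0$, so assume $b\ge1$. By Lemma B.1, $\phi_j$ has slope at least $f'(b)$ on $[0,\gamma\theta b]$. Let $\widetilde\phi$ agree with $\phi_j$ on this interval and continue linearly with slope $f'(b)$. It is concave. Since $\widetilde\phi(b)\ge M_j(b)\ge f(b)$, it dominates $f$ on $[b,\infty)$.

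Put $J_s=x_i(S_j\cup\{s\})-x_j$ and $y^+=x_j+\sum_{s\in T'}J_s$. Then $y^+\ge\max(b,y)$, so
$$
f(y)\le\widetilde\phi(y^+)\le\widetilde\phi(x_j)+\sum_{s\in T'}\bigl[\widetilde\phi(x_j+J_s)-\widetilde\phi(x_j)\bigr].
$$
Every argument on the right is at most $u$, and $\widetilde\phi=\phi_j$ on $[0,u]$. ∎

**Lemma B.6.** Suppose $h\le2\epsilon K$ and $|T|\le\kappa K$, where $\kappa\ge1$. Suppose that, outside an exceptional set of expected size at most $m\eta$, each component has at most $\epsilon r$ waves that are not good. Then
$$
\gamma\Gamma\ge\bigl(1-e^{-1/\kappa}-5\epsilon\bigr)\,\mathbb E\,W(A(T'))-(m+1)\eta.
$$

*Proof.* Let $U$ be the expected sum of $f_i(x_i(T'))$ over nonexceptional components. Let $d_j$ be the part of $U$ from components for which wave $j$ is not good. Then $U\ge\mathbb EW(A(T'))-m\eta$ and $\sum_jd_j\le\epsilon rU$.

With $c=w/(\kappa K)$, Lemma B.2 gives $P_j-P_{j-1}\ge c(U-d_j-P_j)-e_j$. Equivalently,
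$$
(1+c)(U-P_j)\le U-P_{j-1}+cd_j+e_j.
$$
Iterating and using $cr\le1$ yields $U-P_r\le((1+c)^{-r}+\epsilon)U+\eta$. Since $c\le\epsilon$ and $cr\ge(1-3\epsilon)/\kappa$, we have $(1+c)^{-r}\le e^{-1/\kappa}+4\epsilon$. Finally, $P_r\le\gamma\Gamma$. ∎

**Part (a).** Set $h=0$ and $\gamma=(1+\epsilon)(2+\epsilon)$. Take $T'=T$ from Lemma B.3 with $\ell=1$. A component is exceptional if the logs do not measure its level $a$.

For any other component, put $b=\max(a,x_{j-1})$. If $x_j\le(1+\epsilon)b$, then $u\le x_j+a\le\gamma\theta b$, and Lemma B.5 applies. A wave that is not good therefore satisfies
$$
x_{j-1}<y\le Ka,\qquad x_j>(1+\epsilon)\max(a,x_{j-1}).
$$
There are at most $1+\log_{1+\epsilon}K\le\epsilon r$ such waves. Lemma B.6 with $\kappa=2$, together with (4), proves (a).

**Part (b).** Set
$$
\gamma=(1+\epsilon)^3,\qquad h=\lceil\epsilon K\rceil,\qquad D=\lceil\chi/\epsilon^3\rceil,\qquad d=D+D/\epsilon,
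$$
and assume $K\ge d$. For a set $T$, let $T'=\{s\in T:|A(s)|\le D\}$.

*Step 1: a comparison set that uses only small cascades.* We show that some fixed $T$ satisfies
$$
|T|\le(1+\epsilon)K,\qquad \mathbb EW(A(T'))\ge(1-7\epsilon)\mathrm{OPT}. \tag{12}
$$
We use the bound $W(X)\le F(X)\le(1+|X|/K)\mathrm{OPT}$, which follows from subadditivity.

Let $Q_0$ be the union of those $A(s)$, $s\in S^\star$, that have more than $D$ nodes. Then $\mathbb E|Q_0|\le K\chi/D\le\epsilon^3K$. Let $Q$ be the union of $1/\epsilon$ independent copies of $Q_0$, all independent of $\omega$. Put $T=S^\star\cup Q$ and $Q'=Q\cap T'$.

We have $A(S^\star)\subseteq A(T')\cup Q_0$ and $Q'\subseteq A(T')$. Since $W$ is monotone and submodular,
$$
W(A(S^\star))\le W(A(T'))+W(Q\cup Q_0)-W(Q').
$$
The expected value of $W$ on a union of $k$ independent copies is concave in $k$. Hence $\mathbb EW(Q\cup Q_0)\le(1+\epsilon)\mathbb EW(Q)$.

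Given $Q$, each of its nodes lies in $Q'$ with probability at least $1-\epsilon$. Write $W(Q)$ as a sum of successive marginal gains. By submodularity, $W(Q')$ is at least the sum of the terms indexed by $Q'$. Hence $\mathbb EW(Q')\ge(1-\epsilon)\mathbb EW(Q)$.

Because $\mathbb E|Q|\le\epsilon^2K$, we have $\mathbb EW(Q)\le2\,\mathrm{OPT}$. It follows that $\mathbb EW(A(T'))\ge(1-4\epsilon)\mathrm{OPT}$. The event $|Q|>\epsilon K$ has probability at most $\epsilon$ and contributes at most
$$
\mathbb E\bigl[(2+|Q|/K)\mathbf 1\{|Q|>\epsilon K\}\bigr]\,\mathrm{OPT}\le3\epsilon\,\mathrm{OPT}.
$$
Some realization of $Q$ therefore satisfies (12).

*Step 2: the logs measure the low levels that remain attainable.* Call $i$ exceptional if, for some $S\supseteq H$, the level $x_i(S)$ is at most $d$ and is not measured by the logs.

Condition on $\omega$ and the logs. Let $q$ be the probability that a uniform $K$-set $Z$ gives $i$ an unmeasured level. Consider any set of the form $X=A(S)\cap N_i$ whose size is at most $d$ and is unmeasured. There are at most $n^d$ such sets. Define
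$$
V_X=\{v:A(v)\cap N_i\subseteq X\},\qquad \nu=|V_X|/n.
$$
If $i$ is exceptional, then $H\subseteq V_X$ for one of these sets $X$.

Some $X_0\subseteq V_X$ of size at most $d$ reaches all of $X$. Every $Z$ with $X_0\subseteq Z\subseteq V_X$ gives level $|X|$. If $\nu\ge2K/n$, then $(\nu n-k)/(n-k)\ge\nu^2$ for all $k<K$, and so $q\ge n^{-d}\nu^{2K}$. For every value of $\nu$, it follows that
$$
\mathbb P(H\subseteq V_X)=\nu^h\le(n^dq)^{\epsilon/2}+(2K/n)^{\epsilon K}.
$$
A union bound, Jensen's inequality, and (3) give
$$
\mathbb P(i\text{ is exceptional})\le n^d\left(n^{d+1}N_0/N\right)^{\epsilon/2}+n^d(2K/n)^{\epsilon K}.
$$

Let $\zeta=\eta\delta/6$. The first term is at most $\zeta$ once $N\ge n^{d+1}N_0(n^d/\zeta)^{2/\epsilon}$. If the second term exceeds $\zeta$, then $K\le n/4$ implies
$$
\binom nK\le\left(\frac{n}{2K}\right)^{4K}<(n^d/\zeta)^{4/\epsilon},
$$
and direct averaging applies. Otherwise, Markov's inequality shows that, with probability at least $1-\delta/3$ over the logs and $H$, the expected number of exceptional components is at most $m\eta$.

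*Step 3: counting waves.* Fix a nonexceptional component. We have $u\le x_j+D$ and $y\le2KD$.

If $x_j\le D/\epsilon$, then $u\le d$ is the level of a superset of $H$. It is therefore measured, and Lemma B.5 applies with $b=u$.

If $D/\epsilon<x_j\le(1+\epsilon)x_{j-1}$, then $u\le(1+\epsilon)^2x_{j-1}=\gamma\theta x_{j-1}$, and Lemma B.5 applies with $b=x_{j-1}$.

A wave that is not good therefore satisfies
$$
x_{j-1}<2KD,\qquad x_j>\max\{D,(1+\epsilon)x_{j-1}\}.
$$
There are at most $2+\log_{1+\epsilon}(2K)\le\epsilon r$ such waves. Apply Lemma B.6 with $\kappa=1+\epsilon$, and then (12) and (4):
$$
\mathrm{Val}\ge\frac{\bigl(1-e^{-1/(1+\epsilon)}-5\epsilon\bigr)(1-7\epsilon)}{(1+\epsilon)^3}\,\mathrm{OPT}-O\!\left(m\eta\,\epsilon^{-1}\ln(n+1)\right).
$$
The coefficient is $1-1/e-O(\epsilon)$, which proves (b). ∎
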